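# Looking Away, Catching Up: Restless Markov Bandits without Diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless Markov bandit, each of $n$ arms is an unknown Markov chain that moves whether or not it is pulled, and only the pulled arm is observed. The general $\sqrt T$ regret bound of Ortner, Ryabko, Auer and Munos against the optimal policy contains the product of the arms' diameters, so it is exponential in $n$. They asked whether the diameters are necessary. We show that they are not. For arms with at most $S$ states and mixing time $\tau$, we obtain expected regret $\widetilde O(\mathrm{poly}(S)\sqrt{n\tau T})$. For bounded $S$, this is minimax optimal up to logarithms in two regimes: many two-state arms, and a fixed number of arms with $\tau\le T^{1/5}$. With no assumption on the chains, and with $n$ and $S$ fixed, the same policy has regret $\widetilde O(T^{2/3})$, while every policy has worst-case regret $\Omega(T^{3/5})$. The upper bounds rest on two facts. A policy can catch up with a better-informed policy at bounded cost, and the entries of the powers of all $S$-state stochastic matrices lie near one low-dimensional space of sequences.

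## 1 Introduction

Many options keep changing while a decision maker attends to something else. A radio that senses one channel at a time is the standard example. Every channel moves between busy and idle states, and a reading loses value as it ages. A good policy uses recent readings to decide where to look next, and it can earn much more than any fixed channel does.

When the dynamics are unknown, the learner must estimate them from snapshots taken at irregular times of its own choosing. It must also compete with a policy that holds different snapshots. Each pull therefore affects both what can be learned and what can be earned later.

Ortner et al. (2014) gave the first $\sqrt T$ guarantee for general arms against the optimal policy. Up to logarithms, their bound for aperiodic arms is

$$
N\,\tau^{3/2}\Big(\prod_{i=1}^n 4D_i\Big)\sqrt T, \tag{1.1}
$$

where $N$ is the total number of states and the diameter $D_i$ is the largest expected hitting time in arm $i$. Their lower bound is $\Omega(\sqrt{NT})$. The product in (1.1) is exponential in $n$, and one rare state can make it arbitrarily large without changing the mixing time. They left open whether any dependence on the diameters is needed. They also noted that their analysis treats transition probabilities at different lags as unrelated.

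This paper resolves both points with a policy that we call Block Optimism with Lag Transfer (BOLT).

### 1.1 Main contributions

First, we remove the diameters. BOLT has expected regret $\widetilde O(S^{9/2}\sqrt{n\tau T})$. For aperiodic arms, a variant has regret $\widetilde O(S^2\tau\sqrt{nT})$. An arm with $s\ge2$ states has diameter at least $s/2$, so the second bound never exceeds (1.1) by more than logarithmic factors. A polynomial $\sqrt T$ bound also holds when $\tau$ is unknown.

Second, we show that sublinear regret needs no mixing. For fixed $n$ and $S$, BOLT has regret $\widetilde O(T^{2/3})$ uniformly over all chains, including reducible ones.

Third, we prove lower bounds that depend on the mixing time. Two-state arms force regret $\Omega(\sqrt{n\tau T/\ln T})$ when $n\gtrsim\tau\ln T$ and $T\ge n\tau$. Four arms with at most twelve states force regret $\Omega(\min\{\sqrt{\tau T},T^{3/5}\})$. Hence the factor $\sqrt\tau$ cannot be replaced by any function of $n$ and $S$.

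These results are statistical and hold in expectation. As in Ortner et al. (2014), planning takes time exponential in $n$. We do not determine the best power of $S$. Without mixing, we locate the exponent of $T$ only within $[3/5,2/3]$.

### 1.2 Related literature

**Learning Markov arms.** Tekin and Liu (2012) obtain logarithmic regret against the best single arm, which is a weaker benchmark. Jung et al. (2019) bound the Bayesian regret of Thompson sampling, taking a bound on the span of the bias function as an assumption. Wang et al. (2020) avoid exponential factors for birth–death arms, with regret $\widetilde O(T^{2/3})$. Gast et al. (2022) study rested arms, which stop moving when not pulled. Niño-Mora (2023) surveys the area. To our knowledge, no earlier frequentist $\sqrt T$ bound for general arms is polynomial in $n$, $S$ and $\tau$.

**Optimism in reinforcement learning.** BOLT combines optimistic dynamic programming (Jaksch et al., 2010) with likelihood confidence sets (Liu et al., 2022). Cutting a continuing problem into blocks follows Wei et al. (2021). Our variance calculation follows Azar et al. (2017); see Zurek and Chen (2024) for variance bounds in terms of the span. Appendix B.2 adapts the counting argument of Russo and Van Roy (2013).

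**Powers of matrices and switching costs.** Hazan et al. (2017) approximate the impulse responses of symmetric linear systems in a fixed low-dimensional space. We prove an analogue for stochastic matrices, using the eigenvalue bound of Dmitriev and Dynkin (1946). Our four-arm lower bound hides a gap behind a slowly varying process, an idea used by Dekel et al. (2014) for bandits with switching costs.

### 1.3 Organization and notation

Section 2 gives the model and Section 3 the policy. Section 4 states the guarantees, and Section 5 concludes. The appendices contain the proofs.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\widetilde O$ hides powers of $L=\ln(nST)$. We assume $T\ge4$. The squared Hellinger distance is $h^2(p,q)=\frac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Recall that $h$ is a metric, $h^2\le\mathrm{TV}$ and $2h^2\le\mathrm{KL}\le\chi^2$.

## 2 Model, information, and benchmark

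### 2.1 Arms and regret

Arm $i\in[n]$ is a Markov chain $X_i(0),X_i(1),\dots$ on a known set of at most $S$ states. Its transition matrix $P_i$ and initial law are unknown. The chains are independent and are not affected by the learner.

At each step $t\in[T]$, the learner pulls an arm $i$ and observes $X_i(t)$. It receives a reward in $[0,1]$, drawn from an unknown law that depends only on $i$ and $X_i(t)$.

Let $V^*$ be the largest expected total reward of a policy that knows the model and makes observations in the same way. The regret $\mathrm{Reg}_T$ is $V^*$ minus the learner's expected total reward.

### 2.2 Mixing

Call two states of an arm *synchronous* if there is a time at which both have positive probability. The arms have *mixing time at most $\tau$* if

$$
\mathrm{TV}\big(P_i^\tau(s,\cdot),P_i^\tau(s',\cdot)\big)\le\tfrac12 \tag{2.1}
$$

for every $i$ and all synchronous $s,s'$. This definition covers periodic chains, and we allow $\tau=\infty$. For irreducible aperiodic arms, the usual mixing time gives (2.1) for all pairs of states. Put

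$$
\kappa=5S\tau\ln(en).
$$

### 2.3 Information states

We first simplify the model. Round each reward to a random bit with the same mean, and append that bit to the state. Add a known starting state at time $0$ whose row is the law of the state at time $1$. Pad with unreachable states that have this same row.

These changes preserve expected rewards, $V^*$ and (2.1), and they replace $S$ by at most $2S+1$. For the upper bounds we may therefore assume that every arm has exactly $S\ge3$ states, a known initial state, and a known reward function $r_i$ of its state.

The *information state* $b=(s_i,u_i)_{i\in[n]}$ lists the last observed state $s_i$ of each arm and the time $u_i$ of that observation. Given the history through step $t$, the states $X_i(t)$ are independent with laws $P_i^{t-u_i}(s_i,\cdot)$. This follows by induction from independence and the Markov property. Thus $b$ is the state of a Markov decision process.

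Call $b$ *feasible at time $t$* if $u_i\le t$ and $\mathbb P(X_i(u_i)=s_i)>0$ for all $i$. The times $u_i$ need not be distinct.

## 3 The BOLT policy

BOLT takes a block length $H$ and a compact class $\mathcal Q$ of stochastic matrices containing every $P_i$. By default, $\mathcal Q$ contains all $S\times S$ stochastic matrices. We write $\mathcal Q_\tau$ for the class satisfying (2.1) for all pairs of states.

### 3.1 One confidence set for all lags

The $j$th pull of arm $i$ yields a record $(s_j,\ell_j,y_j)$, consisting of the previous observation, the time elapsed since then, and the new observation. Define

$$
\mathcal L_i(Q)=\prod_j Q^{\ell_j}(s_j,y_j),\qquad
\mathcal C_i=\Big\{Q\in\mathcal Q:\ \mathcal L_i(Q)\ge e^{-\beta}\max_{Q'\in\mathcal Q}\mathcal L_i(Q')\Big\},
$$

where $\beta=S^2\ln(2ST+1)+\ln(4nT)$. Records at all lags constrain the same matrix.

### 3.2 The complete policy

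Split the horizon into blocks of $H$ steps, the last possibly shorter. For a block with steps $t_0+1,\dots,t_1$, proceed as follows.

1. Compute each $\mathcal C_i$ from all records through time $t_0$.
2. Set $\bar V_{t_1}=0$. For $t=t_1,\dots,t_0+1$, compute
$$
\bar V_{t-1}(b)=\max_{i\in[n]}\ \max_{Q\in\mathcal C_i}\ \sum_y Q^{t-u_i}(s_i,y)\big[r_i(y)+\bar V_t(b^{i,y,t})\big], \tag{3.1}
$$
where $b^{i,y,t}$ replaces the $i$th entry of $b$ by $(y,t)$.
3. At each step of the block, pull a maximizing arm in (3.1).

Neither the arms nor the information state are reset between blocks.

## 4 Regret guarantees and lower bounds

### 4.1 Overall regret guarantee

**Theorem 1 (Regret of BOLT).** *For every instance and every integer $H\ge1$,*

$$
\mathrm{Reg}_T\ \lesssim\ \min\{\kappa,\ n\cdot n!\}\,\frac TH+\sqrt{\min\{\kappa,H\}\,d\,T}+dH, \tag{4.1}
$$

*where $d=nS^8L^6$. If every $P_i$ lies in $\mathcal Q_\tau$ and BOLT uses that class, the bound holds with $d=nS^3\tau L^3$.*

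The first term is the cost of planning only to the end of each block. The other two are the cost of estimation.

**Corollary 1 (Choices of block length).** *BOLT achieves the following bounds.*

| Setting | $H$ | Regret |
|---|---|---|
| $\tau$ known | $\lceil\sqrt{\kappa T/d}\rceil$ | $\widetilde O(S^{9/2}\sqrt{n\tau T})$ |
| $\tau$ known, all $P_i\in\mathcal Q=\mathcal Q_\tau$ | $\lceil\sqrt{\kappa T/d}\rceil$ | $\widetilde O(S^2\tau\sqrt{nT})$ |
| $\tau$ unknown | $\lceil\sqrt{T/d}\rceil$ | $\widetilde O(S^5\tau\sqrt{nT})$ |
| No assumption | $\lceil((n\cdot n!)^2T/d)^{1/3}\rceil$ | $\widetilde O((n^2\,n!\,S^8)^{1/3}T^{2/3})$ |

*For fixed $n$ and $S$, the third choice gives $\widetilde O(\sqrt{\tau T})$ without knowledge of $\tau$.*

To check this, substitute into (4.1). Since regret is at most $T$, we may assume $d\le T$. For the same reason, $dH$ may be replaced by $\min\{dH,T\}\le\sqrt{dHT}$ in the last row.

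### 4.2 The value of an information state

Fix a block. Let $V_t(b)$ be the optimal expected reward in steps $t+1,\dots,t_1$ under the true model. Let $b^{\rm full}=(X_i(t_0),t_0)_{i\in[n]}$ be the information state that reveals every arm at the start of the block.

**Proposition 1 (Catching up).**

*(i) If $b$ and $b'$ are feasible at time $t$, then $|V_t(b)-V_t(b')|\le\kappa$.*

*(ii) If $b$ is feasible at time $t_0$, then*
$$
V_{t_0}(b)\ge\mathbb E\big[V_{t_0}(b^{\rm full})\mid b\big]-\min\{\kappa,\ n\cdot n!\}.
$$

Part (i) does not follow just by waiting for the arms to mix. A policy's old observations determine its later pulls, so its information state can retain their influence long after the arms have forgotten them. The proof instead runs the better-informed policy on simulated arms, which merge with the real arms one by one.

*Remark 1.* Ortner et al. (2014) use the benchmark $T\rho^*$, where $\rho^*$ is the optimal long-run average reward. If (2.1) holds for all pairs of states, the proof of (i) applies to any two information states. Every policy then earns at most $V^*+\kappa$ in expectation in every window of $T$ steps. Hence $T\rho^*\le V^*+\kappa$, and our bounds transfer to that benchmark at an additive cost $\kappa$.

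### 4.3 Pooling across lags and the proof argument

There are $T$ possible lags, but only a few of them need to be learned separately.

**Proposition 2 (A common space for matrix powers).** *There is a subspace $\mathcal U\subseteq\mathbb R^T$ of dimension $O(S^4\ln^2T)$, depending only on $S$ and $T$, with the following property. For every $S\times S$ stochastic matrix $Q$ and all states $s,y$, the vector $(Q^\ell(s,y))_{\ell\in[T]}$ is within Euclidean distance $1/T$ of $\mathcal U$.*

**Proposition 3 (Transfer between lags).** *Fix $P\in\mathcal Q$ and at most $T$ pairs $(s_j,\ell_j)$ with $\ell_j\in[T]$. Put $h_j^2(Q)=h^2(P^{\ell_j}(s_j,\cdot),Q^{\ell_j}(s_j,\cdot))$. Let $B\ge1$, and suppose $Q_j\in\mathcal Q$ satisfies $\sum_{k<j}h_k^2(Q_j)\le B$ for every $j$. Then*

$$
\sum_j h_j^2(Q_j)\lesssim S^6B\ln^5T.
$$

*If $\mathcal Q=\mathcal Q_\tau$, the sum is also $O(S\tau B\ln^2T)$.*

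Appendix C combines these results. Proposition 1(ii) compares the oracle with optimal play inside each block. Proposition 3 bounds the total Hellinger error by $O(d)$. Proposition 1(i) bounds the variance of the continuation values, which converts that error into regret.

### 4.4 Lower bounds

Below, $c$ and $C$ are positive absolute constants and $\tau$ is an integer. In both constructions, rewards are known functions of the state.

**Theorem 2 (Many two-state arms).** *Let $\tau\ge4$, $n\ge C\tau\ln T$ and $T\ge n\tau$. For every learner, some instance with $n$ irreducible aperiodic two-state arms and mixing time at most $\tau$ has*
$$
\mathrm{Reg}_T\ge c\sqrt{n\tau T/\ln T}.
$$

**Theorem 3 (Four arms).** *Let $\tau\ge6$ and $T\ge C$. For every learner, some instance with four irreducible arms, at most twelve states per arm and mixing time at most $\tau$ has*
$$
\mathrm{Reg}_T\ge c\min\{\sqrt{\tau T},\ T^{3/5}\}.
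$$

For fixed $S\ge2$, the minimax regret in the range of Theorem 2 is therefore $\widetilde\Theta(\sqrt{n\tau T})$.

The instance in Theorem 3 has three periodic arms and one constant arm, which may be duplicated. So for fixed $n\ge4$ and $S\ge12$, the minimax regret is $\widetilde\Theta(\sqrt{\tau T})$ whenever $6\le\tau\le T^{1/5}$.

## 5 Conclusion

Restless Markov bandits admit $\sqrt T$ regret with polynomial dependence on the number of arms, the number of states and the mixing time. Diameters are unnecessary, while the square root of the mixing time is unavoidable. Learning remains possible without mixing, at a strictly slower rate. The exact exponent in that case, and the best dependence on $S$, remain open.

## Appendix A. Proof of Proposition 1

### A.1 Merging simulated and real arms

Suppose the real arms $X$ are distributed according to $b'$ at time $t$. Start auxiliary arms $\widetilde X$ independently according to $b$. Use Doeblin's coupling: $X_i$ and $\widetilde X_i$ move independently until they are equal, and together afterwards. The pairs are independent Markov chains, and each coordinate moves by $P_i$ regardless of the other.

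Run the optimal policy for $b$ on $\widetilde X$, and pull the same arms in the real system. This can be implemented with the real observations alone. On pulling arm $i$ at time $u$, draw $\widetilde X_i(u)$ from its conditional law given $X_i(u)$ and the value of the pair at its previous pull. At the first pull, use the initial law of the pair. The law of $X_i(u)$ given the previous pair depends only on its real coordinate. By induction, the procedure reproduces the joint law of the pairs at all pulls.

The auxiliary rewards have expected sum $V_t(b)$. They equal the real rewards once all pairs have met. So $V_t(b)-V_t(b')$ is at most the expected time of the last meeting.

Feasibility makes the two coordinates of each pair synchronous at all times. Let $p,q$ be their laws after $\tau$ more steps. By Cauchy–Schwarz and (2.1), independent copies then agree with probability

$$
\sum_y p_yq_y\ge\frac1S\Big(\sum_y\min\{p_y,q_y\}\Big)^2\ge\frac1{4S}.
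$$

The expected last meeting time is therefore at most

$$
\tau\sum_{j\ge0}\min\{1,ne^{-j/(4S)}\}\le\tau\big(1+4S\ln(en)\big)\le\kappa.
$$

Exchanging $b$ and $b'$ proves (i). Since $b^{\rm full}$ is feasible almost surely, (ii) follows with $\kappa$.

### A.2 Guessing the order of recent pulls

It remains to prove (ii) with $n\cdot n!$. Condition on $b$ and shift time so that $t_0=0$. Let $\pi$ be a deterministic optimal block policy that is told $X(0)$.

For $t\ge n$, rank the arms by the time $u_i$ at which $\pi$ last observed them through step $t$. Give rank $n$ to the most recent, and break ties at time $0$ by index. Call this ranking $\sigma_t(X)$. Distinct arms have distinct positive observation times, so

$$
u_i\le t-n+\sigma_t(X)(i). \tag{A.1}
$$

Our policy makes attempts ending at times $t=n,2n,\dots$. Each attempt proceeds as follows.

1. Draw a uniform permutation $\sigma$, and pull arm $i$ at time $v_i=t-n+\sigma(i)$.
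2. For each $i$, sample a fresh past $\widetilde X_i(0),\dots,\widetilde X_i(v_i)$ from its conditional law given only $X_i(v_i)$. Define $\widetilde X_i=X_i$ after time $v_i$.
3. Declare success if $\sigma_t(\widetilde X)=\sigma$.

The test is computable by simulating $\pi$ through step $t$. If the simulation requests arm $i$ after time $v_i$, the attempt fails by (A.1). Otherwise the simulation finishes and reveals the ranking. After a success, continue running $\pi$ with real observations.

By the Markov property, $\widetilde X$ has the law of $X$ for every value of $\sigma$. Hence $\sigma$ is independent of $\widetilde X$, and

$$
\mathbb P(\text{success}\mid\widetilde X)=1/n!.
$$

In particular, success is independent of $(X(u))_{u\ge t}$, which is part of $\widetilde X$. The next attempt uses only this future path and fresh randomness. By induction, the index $J$ of the first success is geometric with mean $n!$. Also, given $J=j$, the path $\widetilde X$ of attempt $j$ has the law of $X$.

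Thus, after step $Jn$, our expected rewards equal those of $\pi$. If the block ends first, the loss is still at most $Jn$. The total expected loss is at most $n\,\mathbb EJ=n\cdot n!$. ∎

## Appendix B. Powers of stochastic matrices

### B.1 Proof of Proposition 2

We use one published result (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978). For $S\ge3$, every eigenvalue $\mu$ of an $S\times S$ stochastic matrix satisfies

$$
\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/S)\le1. \tag{B.1}
$$

**Eigenvalues of large modulus lie near roots of unity.** Let $\lambda=\rho e^{\mathrm i\theta}\ne0$ be an eigenvalue of $Q$. By Dirichlet's approximation theorem, there are integers $k\in[2S]$ and $m$ such that $\alpha=|k\theta-2\pi m|\le\pi/S$. Applying (B.1) to the eigenvalue $\lambda^k$ of $Q^k$ gives

$$
k\ln\frac1\rho\ \ge\ \ln\frac{\cos(\pi/S-\alpha)}{\cos(\pi/S)}\ \ge\ \frac{\pi\alpha}{2S}.
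$$

For the last inequality, note that the middle expression is concave in $\alpha$, vanishes at $0$, and is at least $(\pi/S)^2/2$ at $\pi/S$. Consequently,

$$
\lambda=\omega e^{\zeta},\qquad|\zeta|\le(S+1)\ln(1/\rho), \tag{B.2}
$$

where $\omega$ is a root of unity of order at most $2S$.

**An integral representation.** Let $\Gamma$ be the boundary of the union of the discs of radius $1/T$ around the eigenvalues of $Q$. Its length is at most $2\pi S/T$. On $\Gamma$ we have $|\det(zI-Q)|\ge T^{-S}$. Each row of $zI-Q$ has $\ell_1$ norm at most $3$, so every cofactor has modulus at most $3^{S-1}$.

Cauchy's formula $Q^\ell=\frac1{2\pi\mathrm i}\oint_\Gamma z^\ell(zI-Q)^{-1}dz$ therefore gives

$$
Q^\ell(s,y)=\int_\Gamma z^\ell\,d\nu(z), \tag{B.3}
$$

where the complex measure $\nu$ does not depend on $\ell$ and has total variation at most $(6T)^S$.

**The subspace.** Put $A=S\ln(6T)+2\ln T$ and $J=\lceil24e^2SA\rceil$. Let $\mathcal U$ be spanned by the real and imaginary parts of the sequences

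$$
\ell\mapsto\omega^\ell\,\ell^j\,\mathbf 1\{M\le\ell<2M\}.
$$

Here $M\le T$ is a power of two, $0\le j\le J$, and $\omega$ is a root of unity of order at most $2S$. There are at most $4S^2$ such roots, so $\dim\mathcal U\lesssim S^4\ln^2T$.

Fix $z\in\Gamma$ and $M$. We approximate $z^\ell$ on $[M,2M)$, within $e^{-A}$, by a complex combination of these sequences.

- If $M<4A$, polynomial interpolation is exact.
- If $|z|^M\le e^{-A}$, use zero.
- Otherwise, take an eigenvalue $\lambda$ within $1/T$ of $z$. It has $|\lambda|\ge1-2A/M\ge1/2$. Hence $\ln(1/|\lambda|)\le4A/M$ and $|\ln(z/\lambda)|\le4/T$. By (B.2), $z=\omega e^{\zeta'}$ with $|\zeta'\ell|\le24SA$ on this range. The Taylor polynomial of degree $J$ approximates $e^{\zeta'\ell}$ within $\sum_{j>J}(24eSA/j)^j\le e^{-J}\le e^{-A}$.

Distance to a subspace is a seminorm, so we may integrate these errors in (B.3) and take real parts. The resulting error in each coordinate is at most $(6T)^Se^{-A}=T^{-2}$. ∎

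### B.2 Proof of Proposition 3

For $a>0$, put $\phi_a(u)=u^2/(a+|u|)$. This function is increasing and $1$-Lipschitz in $|u|$. Comparing denominators shows that

$$
\phi_a\Big(\sqrt{\textstyle\sum_k u_k^2}\Big)\le\sum_k\phi_a(u_k). \tag{B.4}
$$

For $p,q\in[0,1]$, let $a(p)$ be the least integer power of two that is at least $\max\{p,1/T\}$. With $a=a(p)$,

$$
\tfrac14\phi_a(q-p)\le(\sqrt p-\sqrt q)^2\le4\phi_a(q-p)+2/T. \tag{B.5}
$$

Indeed, $(\sqrt p+\sqrt q)^2$ lies between $\frac12$ and $4$ times $p+|q-p|$. This gives the left inequality, and it gives the right one when $p>a/2$. Otherwise $a\le2/T$, and we use $(\sqrt p-\sqrt q)^2\le|q-p|\le\phi_a(q-p)+a$.

Fix $(s,y,a)$, and consider the indices $j$ with $s_j=s$ and $a(P^{\ell_j}(s,y))=a$. Let $x_j$ be the projection of the $\ell_j$th coordinate vector onto $\mathcal U$. For a set $I$ of indices, define the operator $G_I=T^{-3}\mathrm{Id}+\sum_{k\in I}x_kx_k^\top$ on $\mathcal U$. Say that $I$ *covers* $j$ if $x_j^\top G_I^{-1}x_j\le1$.

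Process the indices in order. Put each into the first existing group that does not cover it, and open a new group if all of them do. A group covers any repeat of one of its lags, so its lags are distinct. Thus $G_I\preceq(1+T^{-3})\mathrm{Id}$. Each addition to an existing group more than doubles $\det G_I$. Every group therefore has size at most

$$
E=1+\dim\mathcal U\cdot\log_2(1+T^3)\lesssim S^4\ln^3T.
$$

Fix $j$. Let $u(\ell)=Q_j^\ell(s,y)-P^\ell(s,y)$, and let $\bar u$ be its projection onto $\mathcal U$. Then $\|\bar u\|_2\le\sqrt T$, and $\|u-\bar u\|_2\le2/T$ by Proposition 2. If a group $I$ covers $j$, Cauchy–Schwarz gives

$$
|u(\ell_j)|\le\sqrt{\bar u^\top G_I\bar u}+\frac2T\le\sqrt{\sum_{k\in I}u(\ell_k)^2}+\frac5T.
$$

By (B.4), $\phi_a(u(\ell_j))\le\sum_{k\in I}\phi_a(u(\ell_k))+5/T$.

Suppose $j$ enters group $g+1$, with $g\ge1$. It is then covered by $g$ disjoint groups of earlier indices. By (B.5) and the hypothesis, the sum of $\phi_a(u(\ell_k))$ over all these indices is at most $8B$. Averaging over the groups yields

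$$
\phi_a(u(\ell_j))\le8B/g+5/T.
$$

In the first group we use $\phi_a\le1$. The total for this triple $(s,y,a)$ is thus $O(EB\ln T)$. There are $O(S^2\ln T)$ triples, and (B.5) gives the first claim.

For $\mathcal Q_\tau$, put $m=\tau\lceil\log_2T\rceil$. The rows of $Q^m$ are within $1/T$ of each other in total variation, and the rows of later powers are mixtures of them. If $j$ and $k$ have the same value of $(s,\min\{\ell,m\})$, the triangle inequality gives $h_j^2(Q)\le2h_k^2(Q)+8/T$. An index with $g\ge1$ such predecessors therefore has $h_j^2(Q_j)\le2B/g+8/T$. Summing over the $Sm$ possible values proves the second claim. ∎

## Appendix C. Proof of the regret guarantee

### C.1 Confidence sets

**Lemma 1.** *With probability at least $1-1/T$, at every block start and for every $i$, we have $P_i\in\mathcal C_i$ and $\sum_jh_j^2(Q)\le5\beta$ for all $Q\in\mathcal C_i$. The sum runs over the records of arm $i$, with $P=P_i$.*

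*Proof.* Obtain $Q^\circ$ from $Q$ by normalizing the rows of the matrix with entries $\lceil2ST\,Q(s,y)\rceil$. There are at most $(2ST+1)^{S^2}$ such matrices, and $Q^\circ\ge(1-\frac1{2T})Q$ entrywise. The lags of one arm sum to at most $T$. Hence $\mathcal L_i(Q^\circ)\ge\mathcal L_i(Q)/2$, and the squared Hellinger distances between the predictions of $Q$ and $Q^\circ$ sum to at most $1/2$.

For fixed $Q^\circ$, let $Z=\mathcal L_i(Q^\circ)/\mathcal L_i(P_i)$. Both $Z$ and $\sqrt Z\exp(\sum_jh_j^2(Q^\circ))$ are nonnegative supermartingales starting at $1$. The second claim uses $\sum_y\sqrt{p_yq_y}=1-h^2\le e^{-h^2}$. By Ville's inequality and a union bound, all these processes stay below $e^\beta/2$ with probability at least $1-1/T$.

The first process shows that $P_i\in\mathcal C_i$. For $Q\in\mathcal C_i$ we have $Z\ge e^{-\beta}/2$, so the second gives $\sum_jh_j^2(Q^\circ)\le2\beta$. The triangle inequality gives $\sum_jh_j^2(Q)\le4\beta+1\le5\beta$. ∎

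Call a block *good* if the conclusions of Lemma 1 hold at its start. The other blocks contain at most one step in expectation.

For a step $t$ that pulls arm $i$ with previous observation $s$ and lag $\ell$, put

$$
w_t=\max_{Q\in\mathcal C_i}h^2\big(P_i^\ell(s,\cdot),Q^\ell(s,\cdot)\big).
$$

Call $t$ *active* if its block is good and the earlier values of $w$ in that block sum to less than $1$. This is determined before the observation at step $t$.

At an active step, the maximizing $Q$ has total squared Hellinger error at most $5\beta+1$ on all earlier records of the arm, including those in the current block. Apply Proposition 3 to each arm, using $Q_j=P_i$ at inactive steps. On every sample path,

$$
\sum_{t\text{ active}}w_t\lesssim d. \tag{C.1}
$$

### C.2 One block

Condition on the start of a good block. Its active steps are $t_0+1,\dots,\sigma$ for a stopping time $\sigma$. All sums in this subsection run over these steps. Write $W=\sum w_t$. If $\sigma<t_1$, then $W\ge1$.

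Let $R_t$ and $b_t$ be the reward and the resulting information state at step $t$. Let $\mathbb E_t$ and $\mathrm{Var}_t$ condition on the history before that step. Backward induction gives $0\le V_t\le\bar V_t\le H$. Put

$$
F_t=R_t+\bar V_t(b_t),\qquad e_t=\bar V_{t-1}(b_{t-1})-\mathbb E_tF_t,\qquad
g_t=V_{t-1}(b_{t-1})-\mathbb E_t[R_t+V_t(b_t)].
$$

Both $e_t$ and $g_t$ are nonnegative. The quantity $e_t$ is the difference between the means of $F_t$ under the optimistic law $q$ and the true law $p$. Center $F_t$ under $p$ and use $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Cauchy–Schwarz gives

$$
e_t\le\sqrt{8w_t\mathrm{Var}_tF_t}+2Hw_t. \tag{C.2}
$$

Let $A=\mathbb E[\sum e_t+HW]$. Since $\bar V_\sigma(b_\sigma)\le HW$, telescoping gives $\bar V_{t_0}(b_{t_0})-\mathbb E\sum R_t\le A$. By optimism,

$$
V_{t_0}(b_{t_0})-\mathbb E[\text{block reward}]\le A,\qquad\mathbb E\sum g_t\le A. \tag{C.3}
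$$

Next, suppose an adapted process $Y_t\in[0,M]$ satisfies $Y_{t-1}-\mathbb E_tY_t\le c_t$ with $c_t\ge0$. Then $\mathrm{Var}_tY_t\le\mathbb E_tY_t^2-Y_{t-1}^2+2Mc_t$, so

$$
\mathbb E\sum\mathrm{Var}_tY_t\le\mathbb EY_\sigma^2+2M\,\mathbb E\sum c_t.
$$

We apply this twice.

- Take $Y_t=V_t(b_t)-v_t$, where $v_t$ is the minimum of $V_t$ over feasible states. Rewards are nonnegative, so $v_{t-1}\ge v_t$ and we may use $c_t=1+g_t$. Proposition 1(i) allows $M=\min\{\kappa,H\}$.
- Take $Y_t=\bar V_t(b_t)-V_t(b_t)$, with $M=H$ and $c_t=e_t$.

Both processes vanish at $t_1$, so $Y_\sigma^2\le H^2W$. Up to the deterministic term $v_t$, $F_t$ is their sum plus $R_t$. Using (C.3),

$$
\mathbb E\sum\mathrm{Var}_tF_t\lesssim\min\{\kappa,H\}\,H+HA. \tag{C.4}
$$

### C.3 Summing over blocks

*Proof of Theorem 1.* We may assume $H\le T$. Let $\bar A$ be the expected sum of $A$ over good blocks. Combining (C.1), (C.2) and (C.4) by Cauchy–Schwarz gives

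$$
\bar A\lesssim\sqrt{d\big(\min\{\kappa,H\}\,T+H\bar A\big)}+dH.
$$

Hence $\bar A\lesssim\sqrt{\min\{\kappa,H\}\,dT}+dH$.

In any block, the oracle's expected reward is at most $\mathbb EV_{t_0}(b^{\rm full})$, by the Markov property. The law of $b^{\rm full}$ does not depend on the policy. By Proposition 1(ii), this expectation exceeds the learner's $\mathbb EV_{t_0}(b_{t_0})$ by at most $\min\{\kappa,n\cdot n!\}$. Summing over at most $2T/H$ blocks and using (C.3) proves (4.1). ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 2

**Instances.** Put $q=1/\tau$, $m=\lceil\tau\ln T\rceil$ and $\alpha=2m/n$. For large $C$, we have $\alpha\le1/64$. Declare each arm *special* independently with probability $\alpha$. For some $\varepsilon\in(0,1]$ chosen below, let $\pi=q(1+\varepsilon)$ for special arms and $\pi=q$ for ordinary ones.

Each arm has states $\{0,1\}$, starts at $0$ and pays its state. It moves from $1$ to $0$ with probability $q$, and from $0$ to $1$ with probability $q\pi/(1-\pi)$. With $\lambda=1-q/(1-\pi)\in[\frac12,1-q]$,

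$$
P^\ell(0,1)=\pi(1-\lambda^\ell),\qquad P^\ell(1,0)=(1-\pi)(1-\lambda^\ell). \tag{D.1}
$$

Since $\lambda^\tau\le1/e$, the mixing time is at most $\tau$. Put $\rho=\pi/(q+\pi)$. It equals $\frac12$ for ordinary arms and $\frac12+\Delta$ for special arms, where $\Delta\ge\varepsilon/6$.

**The oracle's reward.** Cycle through $m$ arms of one type, staying with each until it shows $0$. After step $m$, each newly selected arm was last seen in state $0$ at least $m$ steps earlier. It therefore pays with probability at least $p=\pi(1-1/T)$. For $t>m$, the rewards $Y_t$ satisfy

$$
\mathbb EY_t\ge p+(1-q-p)\,\mathbb EY_{t-1}.
$$

Summing gives total reward at least $(p(T-m)-1)/(q+p)\ge\rho T-3m$.

By Chebyshev's inequality, there are at least $m$ special arms with probability at least $1/2$. Otherwise there are at least $m$ ordinary arms. Averaging over instances,

$$
\mathbb EV^*\ge T/2+\Delta T/2-3m. \tag{D.2}
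$$

**The learner's reward.** Fix an instance and an arm $i$. Let $N_i$ count its pulls, and let $R_i$ be the reward collected from it. Let $\omega_t$ be the conditional probability that $X_i(t)=1$ before step $t$. Define $\Phi_t=(\omega_t-\pi)_+/(q+\pi)$, so $\Phi_1=0$.

If the arm is not pulled, $\Phi$ does not increase. If it is pulled, the expected reward plus the expected next potential equals

$$
\omega_t\Big(1+\frac{1-q-\pi}{q+\pi}\Big)=\frac{\omega_t}{q+\pi}\le\rho+\Phi_t.
$$

Hence $\mathbb ER_i\le\rho\,\mathbb EN_i$. For a special arm this implies $\mathbb ER_i-\frac12\mathbb EN_i\le2\Delta\,\mathbb ER_i$. Therefore

$$
\mathbb E\sum_iR_i\le T/2+2\Delta\sum_{i\text{ special}}\mathbb ER_i. \tag{D.3}
$$

Let $O_i=\sum_{t\le T}X_i(t)$. Its mean is at most $2qT$, and its variance is at most $2T\pi/(1-\lambda)\le4T$. The inequality $(x-b)_+\le x^2/(4b)$ gives $\mathbb E(O_i-4qT)_+\le\tau/2$. Since $R_i\le\min\{N_i,O_i\}$,

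$$
\mathbb ER_i\le\mathbb E\min\{N_i,4qT\}+\tau/2. \tag{D.4}
$$

**Information.** View $x=1-\lambda^\ell$ as a function of $\pi\in[q,2q]$. We have $|dx/d\pi|\le4q\ell\lambda^{\ell-1}\le4x$. Thus $x$ changes by at most a factor $e$ between the two types, and each probability in (D.1) changes by $O(q\varepsilon x)$. Each corresponding Bernoulli variance is at least $qx/2$. By $\mathrm{KL}\le\chi^2$, one pull contributes divergence at most $C_1q\varepsilon^2$, for an absolute constant $C_1\ge1$.

Let $\mathbb E_0^i$ and $\mathbb E_1^i$ condition on arm $i$ being ordinary and special, respectively. For $Z\in[0,B]$, the pointwise inequality $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$ gives $\mathbb E_1Z\le2\mathbb E_0Z+2B\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. With the chain rule, this yields

$$
\mathbb E_1^i\min\{N_i,4qT\}\le(2+8C_1q^2T\varepsilon^2)\,\mathbb E_0^iN_i.
$$

Also $(1-\alpha)\sum_i\mathbb E_0^iN_i\le T$. Choose $\varepsilon^2=\tau^2/(256C_1\alpha T)$, which is at most $1$ because $T\ge n\tau$. By (D.4),

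$$
\alpha\sum_i\mathbb E_1^iR_i\le2\alpha T(2+8C_1q^2T\varepsilon^2)+m\tau\le\frac{3T}{16}.
$$

By (D.2) and (D.3), the average regret is at least $\Delta T/8-3m$. Here $\Delta T\gtrsim\tau\sqrt{nT/m}$. For large $C$, the term $3m$ is at most half of $\Delta T/8$. The regret is thus $\Omega(\sqrt{n\tau T/\ln T})$ on some instance. ∎

### D.2 Proof of Theorem 3

The construction makes it best to observe a slow arm only in even rounds or only in odd rounds. Comparing the two directly has a constant cost.

**Instances.** Put

$$
m=\lfloor\min\{\tau/3,T^{1/5}\}\rfloor,\quad\lambda=1-\tfrac1m,\quad\varepsilon=\tfrac1{10}\sqrt{m/T},\quad g=\tfrac1{10},\quad\gamma=\tfrac g8.
$$

Then $m\ge2$ and $\varepsilon\le1/(8m)$. Divide time into rounds $k=1,\dots,K$, where $K=\lfloor T/3\rfloor$. Each round has slots $0,1,2$. Leftover steps change the regret by $O(1)$. For $\theta\in\{\pm1\}$, the arms are as follows.

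- The *safe arm* always pays $1/2$.
- Two *helper arms* carry the even and odd jobs. Job $k\ge0$ occupies its helper during rounds $k$ and $k+1$. The helper's state contains a fresh uniform label $w_k\in\{1,2\}$. It pays $1/2$ in slot $0$ of round $k$, pays $1/2+g$ in slot $w_k$ of both rounds, and pays $0$ otherwise.
- The *slow arm* holds $z_k\in\{\pm1\}$ during round $k$. It pays $1/2+3g/2+\gamma z_k$ in slot $0$, and $0$ otherwise. With $\mu_k=\theta\varepsilon(-1)^k$, its law is given by $\mathbb Ez_0=\mu_0$ and
$$
\mathbb E[z_k\mid z_{k-1}]=\mu_k+\lambda(z_{k-1}-\mu_{k-1}).
$$

The last conditional mean lies strictly between $-1$ and $1$. Each nonconstant arm is an irreducible homogeneous chain whose state is a clock modulo $6$ together with one bit. A helper forgets its bit within six steps, and $\lambda^m\le1/e$. So the mixing time is at most $3m\le\tau$.

**Reward accounting.** Let $x_k=0$ if the learner pulls the slow arm in slot $0$ of round $k$, and $x_k=1$ otherwise. Put $x_0=0$. Let $N$ count the rounds $k\ge2$ with $x_k=x_{k-1}$. Let $M$ count the pulls of the slow arm outside slot $0$. We measure rewards by their excess over $1/2$.

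Consider a job with $x_k=0$. Its first pull, if there is one, is made without knowing its label, and has expected excess at most $-1/4+g/2$. Its later pulls have total excess at most $2g$. As $g=1/10$, its total expected excess is at most $0$.

Jobs with $x=1$ give excess in round $k$ of at most

$$
g\big(x_{k-1}+x_k-x_{k-1}x_k\mathbf 1\{w_{k-1}=w_k\}\big).
$$

The label $w_k$ is independent of $(x_{k-1},x_k,w_{k-1})$. The learner's total expected excess is therefore at most

$$
\mathbb E\sum_k\Big[\frac{3g}2+\frac g2x_k(1-x_{k-1})+\gamma(1-x_k)z_k\Big]-\frac12\mathbb EM+O(1). \tag{D.5}
$$

Counting changes of $x$ gives $\sum_kx_k(1-x_{k-1})\le(K-N)/2+1$.

Define the *phase* $\sigma_k=(-1)^k(1-2x_k)$, which changes exactly $N$ times. Put $v_k=(-1)^k(z_k-\mu_k)$. Then

$$
(1-x_k)z_k=\tfrac12z_k+\tfrac12\sigma_k(\theta\varepsilon+v_k).
$$

The phase $\sigma_k$ is chosen before $z_k$ is drawn, and $v_k$ has conditional mean $-\lambda v_{k-1}$. Since $|v_k|\le2$, summation by parts gives

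$$
\mathbb E\sum_k\sigma_kv_k=\frac\lambda{1+\lambda}\,\mathbb E\sum_k\sigma_k(v_k-v_{k-1})\le2\mathbb EN+2.
$$

Also $|\mathbb E\sum_kz_k|\le\varepsilon$. Let $W_\theta$ count the rounds with $\sigma_k\ne\theta$. Then (D.5) is at most

$$
\Big(\frac{7g}4+\frac{\gamma\varepsilon}2\Big)K-\gamma\,\mathbb E[\varepsilon W_\theta+N+M]+O(1).
$$

The oracle can keep $\sigma_k=\theta$, inspect job $k$ in slot $0$ whenever $x_k=1$, and collect both of that job's bonuses. It uses the safe arm in the remaining slots. This earns the first term above, up to $O(1)$. Thus

$$
\mathrm{Reg}_T(\theta)\ge\gamma\,\mathbb E_\theta[\varepsilon W_\theta+N+M]-O(1). \tag{D.6}
$$

**Information.** Only the slow arm depends on $\theta$. Its first observation contributes divergence at most $6\varepsilon^2$. If it is observed in round $k$ and next in round $k+j$, then

$$
\mathbb E_\theta[z_{k+j}\mid z_k]=\lambda^jz_k+\theta\varepsilon(-1)^{k+j}\big(1-(-\lambda)^j\big).
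$$

The second term has modulus at most $2\varepsilon\le(1-\lambda^j)/4$. Two laws on $\{\pm1\}$ with means $a,b$ have $\mathrm{KL}\le(a-b)^2/(1-|b|)$. This observation therefore contributes at most

$$
\frac{6\varepsilon^2(1-(-\lambda)^j)^2}{1-\lambda^j}\le
\begin{cases}6\varepsilon^2j/m,&j\text{ even},\\ 24\varepsilon^2m,&j\text{ odd}.\end{cases}
$$

If $x_k=x_{k+j}=0$ and $j$ is odd, then $x$ repeats somewhere between these rounds. Every other odd gap has an endpoint containing a pull counted by $M$. There are thus at most $N+2M$ odd gaps. Over the first $K$ rounds, the chain rule gives

$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le6\varepsilon^2(1+K/m)+48\varepsilon^2m\,\mathbb E_+[N+M].
$$

If $\mathbb E_+[N+M]\ge\varepsilon T$, then (D.6) gives regret at least $\gamma\varepsilon T-O(1)$.

Otherwise, $m^5\le T$ makes the divergence at most $0.12+0.048<1/2$. Since $W_++W_-=K$, Pinsker's inequality gives $\mathbb E_+W_++\mathbb E_-W_-\ge K/2$. By (D.6), one of the two instances has regret at least $\gamma\varepsilon K/4-O(1)$.

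In both cases the regret is $\Omega(\sqrt{mT})$, as claimed. ∎
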